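# Structural Estimation of Partially Observed Linear Acyclic Models with Dependent Noise: Identifiability from t + 1 Pure Children

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear causal models with latent variables are usually oriented by assuming mutually independent noise terms. Under this assumption, Jin et al. (2024) identify the atomic units of a partially observed model, and the graph among them, when every latent unit of size $t$ has at least $2t$ pure child variables. We show that independence can be dropped and the count lowered to $t+1$ at the same time. Apart from a generic rank condition, each noise term need only have mean zero given each single measured non-descendant. This allows heteroscedasticity and hidden shared volatility, which lie outside the scope of independence tests and overcomplete independent component analysis. Units may overlap, form hierarchies and have measured parents, provided the variables of a unit share their parents. The proof gives a three-phase algorithm that recovers the fully oriented graph. We also show that $t$ pure children do not suffice.

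## 1 Introduction

Non-Gaussian noise makes the directions of a linear causal graph identifiable when all variables are measured (Shimizu et al., 2006). The Generalized Independent Noise (GIN) condition carries this idea to latent variables (Xie et al., 2020). Jin et al. (2024) used it to study PO-LiNGAM, a model in which latent variables can occupy any position. Their Theorem 4 identifies the *atomic units*, their sizes and the structure among them. It requires independent non-Gaussian noise and at least $2t$ pure child variables for each latent unit of size $t$. For $t\ge2$ it also requires a neighboring or overlapping unit.

Other work improves the running time or weakens the graphical requirements (Li & Liu, 2025; Li et al., 2025). Overcomplete independent component analysis (ICA) removes the need for pure children. With it, Adams et al. (2021) characterize the identifiable graphs, and Dai et al. (2026) characterize distributional equivalence for arbitrary graphs. All these results assume independent noise.

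That assumption is easily violated. If one hidden factor scales all noise terms, every independence that GIN looks for disappears. Mesters et al. (2026) showed that mean independence can replace independence when all variables are measured. With latent variables, covariance rank methods tolerate dependent but uncorrelated noise. However, they ask for $t+1$ pure children and $t+1$ further neighbors, and they return a Markov equivalence class (Huang et al., 2022; Dong et al., 2024).

In this paper, we recover the latent variables and all edge directions under mean independence. Our contributions are as follows.

a.) We prove the conclusion of the PO-LiNGAM theorem without independent noise. Only the regressions of the measured variables on one measured variable at a time are used.

b.) We lower the count from $2t$ to $t+1$, remove the neighbor requirement, and let pure children influence other children of their parent. These gains also hold under the original noise assumption, using independence tests alone.

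c.) We prove that, under mean independence, the count $t+1$ is optimal and the remaining clause of our graphical condition cannot be omitted.

Our main theorem reads an edge between units as joining all their variables, as in Figure 1 of Jin et al. Their definitions also permit variables of one unit to have different parents. For such graphs we relax the noise assumption (Corollary 2), but we do not lower the count.

## 2 Partially Observed Linear Acyclic Model with Dependent Noise

### 2.1 Model Definition

Let $\mathbf V=\mathbf X\cup\mathbf L$ consist of measured and latent variables, and let $\mathcal G$ be a directed acyclic graph (DAG) on $\mathbf V$. We assume

$$\mathbf V=B\mathbf V+\varepsilon,\qquad\text{so that}\qquad \mathbf V=M\varepsilon,\quad M=(I-B)^{-1}.$$

The nonzero entries of $B$ are the edge weights, and $\varepsilon$ is integrable and centered. We write $\mathrm{Pa}$ for parents and $\mathrm{An}$ for ancestors, with $Z\subseteq\mathrm{An}(Z)$. A set $A$ is *ancestral* if $A=\mathrm{An}(A)$.

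The weights are *rank-faithful* if every submatrix of $M$ with measured rows has the largest rank that $\mathcal G$ permits. This excludes only a null set of weights. Jin et al. also assume rank faithfulness, in their Theorem 5.

**Definition 1** (Noise hypotheses). *Hypothesis* **(I)** *says that the noise terms are independent, nonconstant and non-Gaussian. Hypothesis* **(N)** *says that, for every measured variable $x$:*

- **(N1)** *$\mathbb E[\varepsilon_v\mid x]=0$ for all $v\notin\mathrm{An}(x)$;*
- **(N2)** *the random variables $\mathbb E[\varepsilon_v\mid x]$, $v\in\mathrm{An}(x)$, are linearly independent.*

**Example 1.** *Let $\varepsilon_v=\sigma_v\eta_v$, with the $\eta_v$ independent and centered. Let each $\sigma_v$ be any function of $\mathrm{Pa}(v)$ and of a hidden random vector independent of $\eta$. Subject to integrability, (N1) holds.*

Condition (N2) plays the role of non-Gaussianity. It is generic in the following sense.

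**Proposition 1** (Genericity). *Fix rank-faithful weights.*

*a.) Some noise law $Q$ with independent components satisfies (N).*

*b.) If a noise law $P$ satisfies (N1), then $(1-\lambda)P+\lambda Q$ satisfies (N) for all but finitely many $\lambda\in[0,1]$.*

*c.) Let $\eta\sim Q$, and let $\sigma>0$ be bounded, nonconstant and independent of $\eta$. Then $\varepsilon=\sigma\eta$ satisfies (N), although any two nonzero linear forms in disjoint sets of noise terms are dependent.*

### 2.2 Graphical Condition for Identifiability: Formulation

**Definition 2** (Units and groups). *A unit family is a collection of nonempty subsets of $\mathbf V$, called units, that covers $\mathbf V$ and satisfies:*

- **(U1)** *the variables of a unit have the same parent set, which is a possibly empty union of units;*
- **(U2)** *no unit is a union of smaller units.*

*Some units are designated active, and the others are hidden. A group is the union of a connected component of units under overlap.*

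Groups partition $\mathbf V$, and all variables of a group $g$ have the same parent set $\mathrm{Pa}(g)$. When units do not overlap, groups and units coincide. In the model to be learned, the active units are exactly the singletons $\{x\}$, $x\in\mathbf X$. The algorithm will activate other units as it proceeds.

**Definition 3** (Pure child and readable unit). *A pure child of a unit $U$ is a group whose parent set equals $U$. The set of these groups is $\mathrm{PCh}(U)$. A unit $U$ is readable from an ancestral set $A$ if it is active, or if its pure children disjoint from $A$ contain at least $|U|$ variables in total.*

**Identifiability Condition (C).** *Every hidden unit $U$ has a pure child, and is readable from $\mathrm{An}(g)$ for every group $g$ with $U\subseteq\mathrm{Pa}(g)$.*

For a pure child $g$, this says that the other pure children contain at least $|U|$ variables. For any other child $g$, it says that enough pure children remain after those containing ancestors of $g$ are discarded. Hence $t+1$ pure children suffice for a unit of size $t$, as long as each child of the unit descends from at most one of them.

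**Example 2.** *Let $X_1$ be the parent of $U=\{L_1,L_2,L_3\}$, and let $X_2,\dots,X_5$ be pure children of $U$. Let $X_6$ have parent set $U\cup\{X_2\}$. Then (C) holds. The condition of Jin et al. would require six pure child variables, none of them an ancestor of $X_6$.*

**Proposition 2** (Comparison of conditions). *Suppose a graph meets the PO-LiNGAM identifiability condition of Jin et al. and its atomic units satisfy (U1). Then they satisfy (U2) and (C).*

## 3 Structure Identification through a Three-Phase Algorithm

The algorithm sees the distribution only through the following function.

**Definition 4** (Rank function). *For sets of variables $Y,Z$, let $\rho(Y\mid Z)$ be the rank of $M_{Y,\mathrm{An}(Z)}$ at generic weights. We say that $K$ determines $Y$ under $Z$ if $\rho(Y\cup K\mid Z)=\rho(K\mid Z)$.*

**Proposition 3** (Computing ranks). *Assume rank faithfulness. For measured $x$, let $W_x$ be the column space of $M_{\mathbf X,\mathrm{An}(x)}$. Then*

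$$W_x^\perp=\{a:\mathbb E[a^\top\mathbf X\mid x]=0\}\ \text{ under (N)},\qquad W_x^\perp=\{a:a^\top\mathbf X\perp\!\!\!\perp x\}\ \text{ under (I)}.$$

*For $Y,Z\subseteq\mathbf X$, the number $\rho(Y\mid Z)$ is the dimension of the projection of $\sum_{x\in Z}W_x$ onto the coordinates $Y$.*

Under (I), this is the Transformed Independent Noise function of Dai et al. (2022).

Call a DAG with a unit family and an active subfamily $\mathbb A$ a *configuration* if (C) holds. Its *rank data* are the values $\rho(Y\mid Z)$ for unions $Y,Z$ of active units. Since $\rho(Y\mid Y)=|Y|$, these data include the sizes and overlaps of the active units. To *recover* a configuration means to find it up to an isomorphism that fixes each active unit as a set.

**Algorithm 1:** Recover$(\mathbb A,\rho)$

1. If $\mathbb A$ is empty, return the empty graph.
2. **Phase I.** Find the deepest groups.
3. **Phase II.** If a candidate exists, replace the groups of a smallest candidate by one new active unit. Recurse, reattach those groups as pure children of that unit, and return.
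4. **Phase III.** Otherwise remove a set of deepest groups. Recurse, restore these groups with their parents, and return.

### 3.1 Phase I: Locating Leaf Groups and Testing for Parents

Put $d(Y)=\rho(\bigcup\mathbb A\mid Y)$. The *depth* of a group is $w(g)=d(\mathrm{Pa}(g))$, and $w^*$ denotes the maximum depth. A hidden unit is *ready* if it has a deepest pure child.

**Theorem 1** (Deepest groups). *In a nonempty configuration:*

*a.) For every nonempty subset $Y$ of a group $g$, we have $d(Y)=w(g)+|Y|$.*

*b.) Deepest groups have no children and contain only active units. They and $w^*$ can be computed from the rank data.*

*c.) If $U$ is ready, then $d(U)=w^*$, and every group whose parent set contains $U$ is deepest. Moreover, $|U|=w^*$ if $U$ has no parents, and $|U|<w^*$ otherwise.*

**Example 3.** *In Example 2, the depths of $X_1$, $U$, $X_2,\dots,X_5$ and $X_6$ are $0$, $1$, $4$ and $5$. The only deepest group is $X_6$.*

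We look for the parents of a removed group only after the rest of the graph is known. In a configuration $H$, call a union of units $P$ *admissible* if every unit contained in $P$ is readable from $\mathrm{An}(P)$.

**Proposition 4** (Testing for parents). *Let $H$ be a configuration on an ancestral induced subgraph of $\mathcal G$. Let $z$ be a group of $\mathcal G$ outside $H$, and suppose that every parent of $z$ outside $H$ is parentless. For each admissible $P$ one can list, using only $H$ and $P$, pairs $(K,Z)$ of unions of active units of $H$ such that*

$$\mathrm{Pa}(z)\cap H\subseteq P\iff K\text{ determines }z\text{ under }Z\text{ for every listed pair}.$$

### 3.2 Phase II: Discovering Hidden Units That Have Parents

For a set $\mathcal S$ of deepest groups, write $S=\bigcup\mathcal S$ and $S_z=S\setminus z$. Let $\mathbb B$ consist of the active units disjoint from $S$.

**Definition 5** (Candidate). *A pair $(\mathcal S,r)$, with $\mathcal S\neq\emptyset$ and $1\le r<w^*$, is a candidate if it passes three tests.*

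- **(T1)** *$\rho(S_z\mid z)=r$ for all $z\in\mathcal S$, and $\rho(S\mid\bigcup\mathbb B)\le r$.*
- **(T2)** *For all unions $K,Z$ of members of $\mathbb B$, the set $K$ determines either every member of $\mathcal S$ under $Z$, or none.*
- **(T3)** *$\rho(F_z\mid z)<r$ for all $z\in\mathcal S$, where $F_z$ is the union of the units $Y\in\mathbb B$ with $\rho(S_z\cup Y\mid z)=r$.*

Informally, (T1) counts the parents and (T2) checks that they are shared. Test (T3) rejects parent sets that are already active or that split into smaller units.

**Theorem 2** (Discovering a unit).

*a.) If $U$ is ready and has parents, then $(\mathrm{PCh}(U),|U|)$ is a candidate.*

*b.) Let $(\mathcal S,r)$ be a candidate that minimizes first $r$ and then $|\mathcal S|$. Then $\mathcal S\subseteq\mathrm{PCh}(U)$ for a hidden unit $U$ of size $r$.*

*c.) Deleting $S$ and activating this $U$ gives a configuration. For any fixed $z\in\mathcal S$, its rank data are obtained by replacing $U$ with $S_z$ in the first argument of $\rho$, and with $z$ in the second.*

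**Example 4.** *After $X_6$ is removed from Example 2, the groups $X_2,\dots,X_5$ form a candidate with $r=3$. Three of them represent $U$ in the first argument of $\rho$, and the fourth represents it in the second. A GIN test needs three variables in each role, which explains the earlier count $2t$.*

### 3.3 Phase III: Removing and Restoring Groups

For deepest groups $z,z'$, let $R$ be the union of the active units disjoint from $z\cup z'$. Write $z\sim z'$ if

$$\rho(R\mid z)=\rho(R\mid z')=\rho(R\mid z\cup z').$$

**Theorem 3** (Removal and restoration). *Suppose no candidate exists. Fix a deepest group $z$, and let $\mathcal S=\{z':z'\sim z\}$. One of the following holds.*

*a.) No member of $\mathcal S$ is a pure child of a hidden unit. In this case obtain $H$ by deleting $S$.*

*b.) $\mathcal S=\mathrm{PCh}(U)$ for a parentless hidden unit $U$. In this case obtain $H$ by deleting $S$, removing $U$ from the unit family, and deleting the variables that belong only to $U$.*

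*In both cases $H$ is a configuration with active family $\mathbb B$ and with the restricted rank data. Once $H$ is recovered, the original rank data determine which case holds and recover the original configuration.*

**Example 5.** *In Example 2, the first call removes $X_6$. After the recursion returns the rest of the graph, $U\cup\{X_2\}$ is the smallest admissible set that passes the tests of Proposition 4.*

### 3.4 Identifiability for Causal Structures

**Theorem 4** (Identifiability of the causal graph). *Suppose $\mathcal G$ has a unit family satisfying (C), with the measured singletons as its active units. Suppose the weights are rank-faithful and the noise satisfies (N). Then Algorithm 1 recovers from the distribution of $\mathbf X$ the units, their sizes, their overlaps and the whole directed graph, up to relabeling of the latent variables. In particular, any two such models with the same distribution have the same graph up to this relabeling. The same statements hold with (I) in place of (N).*

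**Remark 1** (Edges inside units). One may add linear edges among variables that belong to exactly the same units. Solving out these edges multiplies the incoming weights and the noise vector of those variables by an invertible matrix. The spaces $W_x$ do not change. For generic weights, the algorithm therefore recovers everything except the added edges.

**Corollary 1** (Consistency). *In the setting of Theorem 4 under (N), let $\mathbf X$ have finite variance. Let $f$ be a given finite vector of bounded functions such that $\mathbb E[\varepsilon_{\mathrm{An}(x)}f(x)^\top]$ has full row rank for every measured $x$. From $n$ independent observations, form the empirical matrix with blocks $\mathbb E[Yf(x)^\top]$, $x\in Z$. Estimate $\rho(Y\mid Z)$ by its number of singular values above $n^{-1/4}$. Then Algorithm 1 is correct with probability tending to one.*

The next result needs neither (U1) nor (C).

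**Corollary 2** (Transfer of GIN guarantees). *Take any DAG with rank-faithful weights and uncorrelated, finite-variance noise satisfying (N). In each GIN test, replace "$\omega^\top Y$ is independent of $Z$" by "$\mathbb E[\omega^\top Y\mid x]=0$ for all $x\in Z$". Every test then has the same outcome as in a model satisfying (I) with the same weights and noise variances. In particular, the algorithm of Jin et al. returns the same graph in both models.*

Finally, both clauses of (C) are needed.

**Theorem 5** (Sharpness). *Each of the following pairs of graphs carries rank-faithful models that satisfy (N) and have the same distribution of $\mathbf X$.*

*a.) For any $t\ge1$: a parentless latent unit of size $t$ with $t$ measured pure children, and a parentless latent unit of size $t-1$ with the same children. For $t=1$ the second graph has no latent variable.*

*b.) The graph in which $L$ has pure children $X_1,X_2$ and both $X_3$ and $X_4$ have parent set $\{L,X_1,X_2\}$, and the same graph with the extra edge $X_3\to X_4$.*

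## 4 Conclusions and Future Work

Mean independence identifies a partially observed linear causal graph from $t+1$ pure children per latent unit of size $t$, and this count is optimal. Our results are theoretical, and we report no experiments. Like the procedure of Jin et al., Algorithm 1 takes exponential time in the worst case. Faster search remains open, as does the optimal count when variables of one unit have different parents.

## A Related Work

1.) (Independent noise) Atomic units, measured surrogates and search from the leaves come from Xie et al. (2020), Huang et al. (2022) and Jin et al. (2024). The function $\rho$ and its computation under (I) are due to Dai et al. (2022), who used it to order variables observed with measurement error. Under (I), overcomplete ICA treats more graphs than we do (Adams et al., 2021; Dai et al., 2026). In that case our contribution is that independence tests suffice under (C).

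2.) (Dependent noise) Mesters & Zwiernik (2024) relax independence in square ICA. One-sided mean independence as a basis for causal discovery is due to Mesters et al. (2026). Their model has no latent variables, and their assumption conditions on noise terms, whereas (N1) conditions on measured variables. Zou et al. (2026) use heteroscedasticity to learn a graph among measured variables under hidden confounding. Reading a subspace from a regression curve, as in Proposition 3, is the idea behind sliced inverse regression (Li, 1991).

## B When the Identifiability Condition Is Violated

This appendix proves Theorem 5. We use one fact established in Appendix C.1. Let $x$ be a linear form in independent centered exponential variables with generic scales. Then the conditional means given $x$ of the variables occurring in $x$ are linearly independent. Below, all basic random variables are of this type, and all freely chosen weights are generic.

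*Proof of a.)* Let $L\in\mathbb R^{t-1}$ and $\eta,\delta\in\mathbb R^t$, and set $\mathbf X=\Lambda L+(\eta+\delta)$. This model has $t-1$ latent variables and satisfies (N).

Choose a generic $t\times t$ matrix $\Lambda'$, and put $L'=\Lambda'^{-1}(\Lambda L+\eta)$. Then $\mathbf X=\Lambda'L'+\delta$. Condition (N1) holds because $\delta_j$ is independent of $X_i$ for $j\ne i$. Also,

$$\Lambda'\,\mathbb E[L'\mid X_i]=\Lambda\,\mathbb E[L\mid X_i]+e_i\,\mathbb E[\eta_i\mid X_i].$$

The matrix $[\Lambda,e_i]$ is invertible, so (N2) holds. $\square$

*Proof of b.)* In the first graph, use the noise terms $L,\varepsilon_1,\varepsilon_2,\varepsilon_3$ and $\varepsilon_4=\eta+\delta$. They satisfy (N). Let $c_i$ be the weight of $L\to X_i$. For generic $\kappa$, put $\beta=-c_4\kappa/(1-c_3\kappa)$ and define

$$L'=L+\kappa\varepsilon_3+\eta,\qquad \varepsilon_i'=\varepsilon_i-c_i(\kappa\varepsilon_3+\eta)\quad(i\le3),$$

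$$\varepsilon_4'=\varepsilon_4-c_4(\kappa\varepsilon_3+\eta)-\beta\varepsilon_3'=\delta+(1-c_4+\beta c_3)\eta.$$

The equations for $X_1,X_2,X_3$ hold with the primed variables and the old weights. The equation for $X_4$ acquires the term $\beta\varepsilon_3'$. Substituting the equation of $X_3$ for $\varepsilon_3'$ gives a model on the second graph, again with generic weights.

For $x=X_1$ or $X_2$, the primed noise terms of non-ancestors are independent of $x$. Likewise $\varepsilon_4'$ is independent of $X_3$. This proves (N1).

Conditioning on $X_1$ or $X_2$ removes $\varepsilon_3$ and $\eta$, so (N2) is unchanged there. Conditioning on $X_3$ removes $\eta$, and leaves an invertible transformation of $(L,\varepsilon_1,\varepsilon_2,\varepsilon_3)$ because $c_3\kappa\ne1$. Conditioning on $X_4$ removes $\varepsilon_3$, and leaves an invertible transformation of $(L,\varepsilon_1,\varepsilon_2,\eta,\delta)$ because $c_3\ne0$. This proves (N2). $\square$

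## C Proofs

### C.1 Proof of Proposition 1

a.) Let $Q$ have independent centered exponential components with scales $\tau_v$. Rank faithfulness gives $M_{xv}\ne0$ for $v\in\mathrm{An}(x)$. For generic scales, the numbers $\tau_vM_{xv}$, $v\in\mathrm{An}(x)$, are therefore distinct and nonzero. Independence gives (N1), and

$$\frac{\mathbb E[\varepsilon_ve^{isx}]}{\mathbb E[e^{isx}]}=\frac{\tau_v}{1-is\tau_vM_{xv}}-\tau_v.\tag{1}$$

These rational functions of $s$ have distinct poles, so they are linearly independent. This proves (N2).

b.) Condition (N1) says that $\mathbb E[\varepsilon_vf(x)]=0$ for all bounded $f$ and all $v\notin\mathrm{An}(x)$. It is therefore preserved by mixtures. By (N2) for $Q$, there are bounded functions $f_k$ such that the square matrix $(\mathbb E_Q[\varepsilon_vf_k(x)])_{v\in\mathrm{An}(x),k}$ is invertible. Under the mixture, its determinant is a polynomial in $\lambda$ that is nonzero at $\lambda=1$. There are finitely many $x$, so only finitely many $\lambda$ fail.

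c.) Condition (N1) follows from Example 1. Write $x=\sigma x_0$. A relation $\sum_v\alpha_v\mathbb E[\varepsilon_v\mid x]=0$ over $v\in\mathrm{An}(x)$ gives

$$\mathbb E[\sigma^{k+1}]\sum_v\alpha_v\mathbb E[\eta_vx_0^k]=0\qquad\text{for all }k\ge0.$$

Since $Q$ has exponential moments, $\sum_v\alpha_v\mathbb E[\eta_ve^{isx_0}]=0$ for small $s$. By (1), $\alpha=0$.

Finally, let $a,b$ be nonzero linear forms in disjoint sets of components of $\eta$. Then $\mathrm{Cov}(\sigma^2a^2,\sigma^2b^2)=\mathrm{Var}(\sigma^2)\,\mathbb E[a^2]\,\mathbb E[b^2]>0$. $\square$

### C.2 Proof of Proposition 2

Under the condition of Jin et al., the atomic units cover $\mathbf V$. By their Definition 3, no atomic unit decomposes into smaller ones, which gives (U2).

By their Definitions 2 and 3, a hidden unit $U$ of size $t$ has child units $C_1,\dots,C_k$ with parent set $U$, where $k>t$ and $\sum_{i>t}|C_i|\ge t$. Each $C_i$ contains every unit it meets, so it is a group.

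Each $C_i$ is also d-separated, given $U$, from the other common children of $U$. Hence no directed path leads from $C_i$ to a different group $g$ with $U\subseteq\mathrm{Pa}(g)$. For any group $g$ with $U\subseteq\mathrm{Pa}(g)$, the set $\mathrm{An}(g)$ thus meets at most one $C_i$. Either $C_1,\dots,C_t$ or $C_{t+1},\dots,C_k$ then avoid $\mathrm{An}(g)$ entirely, and each list contains at least $t$ variables. $\square$

### C.3 Proof of Proposition 3

Write $a^\top\mathbf X=\sum_v\alpha_v\varepsilon_v$. Then $a\in W_x^\perp$ exactly when $\alpha$ vanishes on $\mathrm{An}(x)$.

Under (N1), $\mathbb E[a^\top\mathbf X\mid x]=\sum_{v\in\mathrm{An}(x)}\alpha_v\mathbb E[\varepsilon_v\mid x]$. Now (N2) gives the first identity.

The Darmois–Skitovich theorem states that if two linear forms in independent variables are independent, then every variable with a nonzero coefficient in both is Gaussian or constant (Kagan et al., 1973). Since $M_{xv}\neq0$ for all $v\in\mathrm{An}(x)$, this gives the second identity.

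Finally, the stated projection is the column space of $M_{Y,\mathrm{An}(Z)}$. $\square$

### C.4 Auxiliary Lemmas

From here until Appendix C.9, all statements concern generic ranks. We therefore take the edge weights to be algebraically independent. "First" refers to a fixed topological order, and all paths are directed.

For an ancestral set $A$, an *$A$-state* is a vector $v\in\mathbb R^{\mathbf V}$ whose *noise* $(I-B)v$ is supported on $A$. The values $v_A$ are arbitrary, and every other coordinate is the weighted sum of its parents' coordinates. Thus

$$\rho(Y\mid Z)=\dim\{v_Y: v\text{ is an }\mathrm{An}(Z)\text{-state}\}.$$

In particular, $K$ determines $Y$ under $Z$ exactly when $v_K=0$ forces $v_Y=0$ for these states. We use three elementary facts.

- **(F1)** No variable is a strict ancestor of a variable in its own group. Otherwise their common parent set would give a cycle.
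- **(F2)** A hidden unit is readable from every ancestral set that meets at most one of its pure children. This follows by applying (C) to a pure child.
- **(F3)** For $p\in A$, let $v^{p,A}$ be the $A$-state equal to $1$ at $p$ and to $0$ on $A\setminus\{p\}$. Its coordinate $y$ is the sum of the weight products over the paths from $p$ to $y$ that meet $A$ only in $p$. It is nonzero exactly when such a path exists.

**Lemma 1** (Surrogates). *If $U$ is readable from $A$, there are a union $K(U,A)$ of active units and an injective linear map $\Lambda$ such that $v_{K(U,A)}=\Lambda v_U$ for all $A$-states. If $U$ is active, then $K(U,A)=U$. Otherwise $K(U,A)$ lies within pure children of hidden units.*

*Proof.* We use induction in reverse topological order. Let $U$ be hidden, and let $C$ be the union of its pure children disjoint from $A$. Then $v_C=B_{C,U}v_U$. This matrix has algebraically independent entries and at least $|U|$ rows, so it is injective.

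The set $C$ is a union of units $U'$. Since $A$ is ancestral and avoids $U'$, it avoids all pure children of $U'$. Hence each $U'$ is readable from $A$. Take $K(U,A)=\bigcup_{U'}K(U',A)$. $\square$

**Lemma 2** (Adding one variable). *Let $A$ be ancestral, with $s\notin A$ and $\mathrm{Pa}(s)\subseteq A$. If every unit contained in $\mathrm{Pa}(s)$ is readable from $A\cup\{s\}$, then $d(A\cup\{s\})=d(A)+1$.*

*Proof.* Otherwise some $(A\cup\{s\})$-state $v$ has noise $1$ at $s$ and vanishes on all active units. Any unit containing $s$ is readable from $A\cup\{s\}$, because its pure children consist of strict descendants of $s$. Lemma 1 now gives $v_s=0$ and $v_{\mathrm{Pa}(s)}=0$. The noise at $s$ is then zero, a contradiction. $\square$

### C.5 Proof of Theorem 1

a.) Add the variables of $Y$ to $\mathrm{An}(\mathrm{Pa}(g))$ one at a time. Every resulting set lies in $\mathrm{An}(g)$, so (C) allows Lemma 2 to be applied at each step.

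b.) The function $d$ is monotone. If $g'$ has a parent $p\in g$, then $w(g')\ge d(\{p\})=w(g)+1$. Deepest groups therefore have no children. They contain no hidden unit, since hidden units have children. By a.), they are the overlap components of the active units that maximize $d(Y)-|Y|$, and this maximum is $w^*$.

c.) A pure child of $U$ has depth $d(U)$, and every group whose parent set contains $U$ has at least this depth. By a.), $d(U)=d(\mathrm{Pa}(U))+|U|$, and $d$ is positive on nonempty sets. $\square$

We will need the following consequence twice.

**Lemma 3.** *Let $U$ be ready, and let $g$ be a group with $U\subseteq\mathrm{An}(\mathrm{Pa}(g))$. If every path from $\mathrm{An}(U)$ to $g$ meets $U$, then $\mathrm{Pa}(g)=U$.*

*Proof.* Suppose $\mathrm{An}(\mathrm{Pa}(g))\setminus\mathrm{An}(U)$ is nonempty, and let $s$ be its first element. Then $\mathrm{Pa}(s)\subseteq\mathrm{An}(U)$. A path from $s$ to $g$ avoids $\mathrm{An}(U)$, so the path assumption forces $\mathrm{Pa}(s)\subseteq U$.

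By (F1), the pure children of a unit contained in $U$ avoid $\mathrm{An}(U)$. By (F2), such a unit is readable from $\mathrm{An}(U)\cup\{s\}$. Lemma 2 gives $w(g)>d(U)=w^*$, which is impossible.

Hence $\mathrm{Pa}(g)\subseteq\mathrm{An}(U)$. Since $g\cap U=\emptyset$ by (F1), the path assumption gives $\mathrm{Pa}(g)\subseteq U$. Equality follows from $U\subseteq\mathrm{An}(\mathrm{Pa}(g))$ and (F1). $\square$

### C.6 Proof of Proposition 4

Units, groups and pure children in this proof are those of $H$. Put $Q=\mathrm{Pa}(z)\cap H$. A state whose noise lies in $H$ vanishes at parentless variables outside $H$, so it satisfies $v_z=B_{z,Q}v_Q$.

We construct sets $Z$ such that every unit contained in $P$ is readable from $\mathrm{An}(Z)$. We pair each $Z$ with $K=\bigcup_{U\subseteq P}K(U,\mathrm{An}(Z))$. By Lemma 1, the corresponding test asks whether

$$v_P=0\ \Longrightarrow\ v_z=0\qquad\text{for all }\mathrm{An}(Z)\text{-states}.\tag{2}$$

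If $Q\subseteq P$, all such tests pass. It remains to choose enough sets $Z$ for the converse.

From a unit $U_0$, form a chain $U_0,U_1,\dots,U_k$ as follows. While $U_i$ is hidden, choose $U_{i+1}$ inside one of its pure children. Call the final active unit $U_k$ a *probe* of $U_0$. Then

$$\mathrm{An}(U_k)=\mathrm{An}(U_0)\cup U_1\cup\dots\cup U_k.$$

(i) *Tests for ancestors.* For each $s\in H\setminus\mathrm{An}(P)$ with $\mathrm{Pa}(s)\subseteq\mathrm{An}(P)$, let $Z$ be a probe of a unit $U_0$ containing $s$.

We check readability. Each group containing one of $U_1,\dots,U_k$ has $s$ or a descendant of $s$ as a parent. It is therefore not a pure child of a unit in $P$. Now let $U\subseteq P$ be hidden.

- If the group of $s$ is not a pure child of $U$, then the pure children of $U$ that avoid $\mathrm{An}(P)$ also avoid $\mathrm{An}(Z)$. Admissibility gives readability.
- If it is a pure child of $U$, then $\mathrm{An}(Z)=\mathrm{An}(U)\cup U_0\cup\dots\cup U_k$ meets only that pure child. Now (F2) gives readability.

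Suppose $Q\not\subseteq\mathrm{An}(P)$, and let $s$ be the first element of $\mathrm{An}(Q)\setminus\mathrm{An}(P)$. This $s$ has a test in our list. Column $s$ of $M$ is an $\mathrm{An}(Z)$-state that vanishes on $P$ but not on $z$. Thus (2) fails.

(ii) *A test for parents.* Let $Z$ be the union of one probe for each unit contained in $P$, skipping the hidden units that have a pure child meeting $\mathrm{An}(P)$.

Every variable of a skipped unit has a strict descendant in $P$. Hence every variable of $P$ is an ancestor of a unit that is not skipped, and $P\subseteq\mathrm{An}(Z)$.

In each chain, the groups containing $U_1,\dots,U_k$ avoid $\mathrm{An}(P)$. This holds for the first group by the skipping rule, and for the later ones because $\mathrm{An}(P)$ is ancestral. Among these groups, only the first is a pure child of a unit in $P$, namely of $U_0$. So a skipped unit keeps all its pure children that avoid $\mathrm{An}(P)$, and any other hidden unit in $P$ loses only one pure child. All units in $P$ are therefore readable from $\mathrm{An}(Z)$.

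Suppose $Q\subseteq\mathrm{An}(P)$ and $s\in Q\setminus P$. The state $v^{s,\mathrm{An}(P)}$ vanishes on $P$ and equals $B_{z,s}\ne0$ on $z$. Thus (2) fails. $\square$

### C.7 Proof of Theorem 2

**Part a.)** Put $\mathcal S=\mathrm{PCh}(U)$, $r=|U|$ and $A=\mathrm{An}(U)$. By Theorem 1, the members of $\mathcal S$ are deepest and $r<w^*$.

*(T1).* For $\mathrm{An}(z)$-states, $v_U$ is arbitrary, and $v_{S_z}$ is an injective image of $v_U$ by (C). For $\mathrm{An}(\bigcup\mathbb B)$-states, $v_S$ is a function of $v_U$.

*(T2).* Let $N$ be the space of values $v_U$ of the $\mathrm{An}(Z)$-states with $v_K=0$. It has a basis whose entries are rational functions of the weights of edges not entering $S$. The set $K$ determines $z$ under $Z$ exactly when $B_{z,U}N=0$. By algebraic independence, this means $N=0$, which does not depend on $z$.

*(T3).* Let $Y$ be one of the units defining $F_z$. Then $v_Y$ is a function of $v_U$ for $\mathrm{An}(z)$-states. This implies:

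$$\text{every path from }A\text{ to }Y\text{ meets }U.\tag{3}$$

Indeed, suppose a path avoids $U$, and let $p$ be its last vertex in $A$. By (F3), $v^{p,A}$ vanishes on $U$ but not on $Y$, a contradiction.

By (U2), some $u\in U$ lies in no unit strictly contained in $U$. We claim that $v^{u,A}$ vanishes on $Y$. If not, there is a path $\pi$ from $u$ to $Y$ that meets $A$ only in $u$.

Fix $p\in\mathrm{Pa}(U)$. Every unit $U'\ne U$ that contains $u$ also contains a variable $c\notin U$, and $p\to c$ by (U1). There are three cases.

- If $\pi$ has no edge, take $U'=Y$, which differs from $U$ because it is active. The edge $p\to c$ contradicts (3).
- Suppose the second vertex of $\pi$ lies in a group $g$ whose parent set contains such a unit $U'$. Replacing the initial vertex $u$ of $\pi$ by $p\to c$ contradicts (3).
- Otherwise $U\subseteq\mathrm{Pa}(g)$. Then $g$ is deepest and has no children, so $Y\subseteq g$. All variables of $g$ share their parents, so (3) holds for $g$ as well. Lemma 3 gives $g\in\mathcal S$, contrary to $Y\in\mathbb B$.

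This proves the claim. The linear map $v_U\mapsto v_{F_z}$ thus has a nonzero kernel, and $\rho(F_z\mid z)<r$.

**Part b.)** First observe:

$$\text{if a member of }\mathcal S\text{ is a pure child of a hidden unit }U,\text{ then }|U|\ge r.\tag{4}$$

Such a unit is ready. If it has parents, (4) follows from a.) and the minimality of $r$. Otherwise $|U|=w^*>r$.

*Case 1: $\mathrm{PCh}(U)\subseteq\mathcal S$ for some hidden $U$.* For $z\in\mathrm{PCh}(U)$ we have $r=\rho(S_z\mid z)\ge|U|$. By (4), $|U|=r<w^*$, so $U$ has parents. Part a.) and the minimality of $|\mathcal S|$ give $\mathcal S=\mathrm{PCh}(U)$.

*Case 2: every hidden unit has a pure child outside $\mathcal S$.* Following such children shows that $\mathrm{An}(\bigcup\mathbb B)=\mathbf V\setminus S$. Let $T=\bigcup_{z\in\mathcal S}\mathrm{Pa}(z)$. By (T1),

$$\operatorname{rank}B_{S,T}\le r,\qquad \operatorname{rank}B_{S_z,T}\ge r\quad(z\in\mathcal S).$$

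For a matrix with algebraically independent nonzero entries, the rank equals the least number of rows and columns covering those entries (the Frobenius–König theorem; see Edmonds, 1967). So $r$ lines cover $B_{S,T}$. None of them is a row in a group $z$, since $r-1$ lines would then cover $B_{S_z,T}$. Every column is nonzero, so $|T|=r$.

Suppose some member of $\mathcal S$ is a pure child of a hidden unit $U$. Then $U\subseteq T$, and (4) gives $U=T$. By Theorem 1, every proper subset $P$ of $U$ has $d(P)<d(U)=w^*$. All members of $\mathcal S$ therefore have parent set $U$, as required.

Suppose instead that no member is a pure child of a hidden unit. Deleting $S$ then leaves a configuration $H$. By (C), each $\mathrm{Pa}(z')$ with $z'\in\mathcal S$ is admissible in $H$. The tests of Proposition 4 for $P=\mathrm{Pa}(z')$ pass for $z'$, so by (T2) they pass for every $z\in\mathcal S$. Hence $\mathrm{Pa}(z)\subseteq\mathrm{Pa}(z')$ for all $z,z'$, and all parent sets equal $T$.

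Fix $z\in\mathcal S$. For each unit $U\subseteq T$, the set $K(U,\mathrm{An}(z))$ is a union of members of $\mathbb B$, by the last part of Lemma 1. On $\mathrm{An}(z)$-states its values are functions of $v_T$, so it lies in $F_z$. Together these sets determine $v_T$, which is arbitrary. Thus $\rho(F_z\mid z)\ge r$, contrary to (T3).

**Part c.)** Every other hidden unit keeps its pure children, so (C) persists. By (T1), $|S_z|\ge r$. For any state with no noise on $S_z$, the vector $v_{S_z}$ is therefore an injective image of $v_U$. Moreover, $\mathrm{An}(z)=\mathrm{An}(U)\cup z$, and noise on $z$ affects no coordinate outside $z$. Both substitutions preserve the rank. $\square$

### C.8 Proof of Theorem 3

(i) *The two cases.* By Theorem 2a, every ready unit is parentless. Let $U$ be ready, let $y\in\mathrm{PCh}(U)$, and let $y'$ be deepest. We show that

$$y\sim y'\iff y'\in\mathrm{PCh}(U).\tag{5}$$

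If $y'\in\mathrm{PCh}(U)$, all three ranks in the definition of $\sim$ equal $\rho(R\mid U)$.

Conversely, suppose $y\sim y'$ and $y'\notin\mathrm{PCh}(U)$. The rank equalities say that $\mathrm{An}(y)$-states and $\mathrm{An}(y')$-states have the same restrictions to $R$. The set $R$ contains the union $C$ of the pure children of $U$ other than $y$. Hence $\rho(C\mid y')=\rho(C\mid y)=|U|$.

For an $\mathrm{An}(y')$-state, $v_C$ is a function of $v_U$. Also $v_u=0$ for $u\in U\setminus\mathrm{An}(y')$, since $u$ is parentless. It follows that $U\subseteq\mathrm{An}(y')$. As $y'$ has no children, $U\subseteq\mathrm{An}(\mathrm{Pa}(y'))$. Lemma 3 applies because $\mathrm{An}(U)=U$, and it gives $y'\in\mathrm{PCh}(U)$. This contradiction proves (5).

The relation $\sim$ is symmetric. If some member of $\mathcal S$ is a pure child of a hidden unit $U$, then (5) gives first $z\in\mathrm{PCh}(U)$ and then $\mathcal S=\mathrm{PCh}(U)$. So a.) or b.) holds.

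(ii) *$H$ is a configuration.* In case a.), we delete childless groups, and no hidden unit loses a pure child.

In case b.), Lemma 3 shows that no remaining parent set contains $U$. The remaining parent sets are thus unions of remaining units, and the deleted variables have no children in $H$. The group containing $U$ may split, but it is parentless, so this does not affect (C).

In both cases $H$ is ancestral in $\mathcal G$, and the ranks on $\mathbb B$ are unchanged.

(iii) *Restoration.* The sizes and overlaps of the units inside $S$ are known, so only the parent sets remain to be found. Let $\Sigma$ be the set of parentless variables of $H$. It is admissible. By Proposition 4, we can decide whether $\mathrm{Pa}(z')\cap H\subseteq\Sigma$ for every $z'\in\mathcal S$.

If this fails, we are in case a.). Each $\mathrm{Pa}(z')$ is then admissible by (C). It is therefore the smallest admissible set that passes the tests of Proposition 4.

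If it holds, each $\mathrm{Pa}(z')$ consists of parentless variables. By Lemma 2, its size is $w^*$. Let $Y$ be any union of parentless units of $H$, and let $K$ be the union of their surrogates $K(\cdot,\Sigma)$. An $\mathrm{An}(z')$-state restricts to a $\Sigma$-state of $H$. Lemma 1 gives

$$\rho(K\mid z')=\rho(Y\mid z')=|Y\cap\mathrm{Pa}(z')|.$$

The left side belongs to the rank data. Inclusion–exclusion now gives the number of parents of $z'$ in each cell of the Venn diagram of these units. The other $w^*-|\Sigma\cap\mathrm{Pa}(z')|$ parents lie outside $H$.

These counts show whether $\mathrm{Pa}(z)$ is a union of units of $H$. By (U1) and (U2), this happens exactly in case a.), and the counts then specify every parent set.

In case b.), create a hidden unit with the computed counts and make it the parent set of all members of $\mathcal S$. Variables in one cell belong to the same units, so they have the same parents and children in $H$. Different choices within a cell therefore give isomorphic results. $\square$

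### C.9 Proofs of Theorem 4 and Its Corollaries

*Theorem 4.* By Proposition 3, the distribution determines the rank data of the initial configuration. We show by induction on the number of units that Algorithm 1 recovers every configuration from its rank data.

If $\mathbb A$ is empty, the configuration is empty by Theorem 1b. Otherwise Theorem 1 finds the deepest groups.

If a candidate exists, Theorem 2 supplies the rank data of a configuration with fewer units. The recursion recovers it, including the position of the activated unit $U$. Attaching the members of $\mathcal S$ as pure children of $U$, and marking $U$ hidden again, restores the original configuration.

If no candidate exists, Theorem 3 supplies the rank data of a configuration with fewer units, and restores the original from it.

At the outermost call, the active units are the measured singletons. The remaining isomorphism can therefore only relabel latent variables. $\square$

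*Corollary 1.* By (N1),

$$\mathbb E[\mathbf Xf(x)^\top]=M_{\mathbf X,\mathrm{An}(x)}\,\mathbb E[\varepsilon_{\mathrm{An}(x)}f(x)^\top].$$

This matrix has column space $W_x$, so the population block matrix has rank $\rho(Y\mid Z)$. Its empirical entries, and hence its singular values, have error $O_P(n^{-1/2})$. There are finitely many pairs $Y,Z$, so all estimated ranks are correct with probability tending to one. $\square$

*Corollary 2.* The two models have the same covariance matrix, so a GIN test uses the same vectors $\omega$ in both. By the proof of Proposition 3, both the original and the modified test accept exactly when $\omega^\top M_{Y,\mathrm{An}(Z)}=0$. $\square$
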